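# When Does Verification Prevent Collapse? Necessary and Sufficient Conditions for the Phase Transition on Synthesized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesized labels are usually filtered by a verifier before a model is trained on them. Feng et al. (2024) showed that ridge logistic regression on such data jumps from perfect to zero accuracy when the generator's error rate crosses $p_\star=1/(1+\psi/\phi)$, where $\phi$ and $\psi$ are the acceptance rates of correct and wrong labels. Their theorem is asymptotic, and assumes two balanced classes, a fixed penalty, nearly constant inner products, and independent, symmetric selection. We determine when the transition holds for all generators and verifiers, including those whose mistakes depend on the input. For two Gaussian classes with any covariance, sample size and penalty, we give matching finite-sample bounds on the worst-case error, the width of the transition, and a necessary and sufficient condition for it to occur. For three or more classes with linearly independent means, a second requirement appears: either the means are orthogonal, or the effective penalty is negligible compared with the signal. Our upper bounds make no assumption on how the data are generated or selected.

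## 1 Introduction

Training on model-generated data can degrade performance, an effect known as model collapse (Shumailov et al., 2024). A common remedy is to let a verifier discard suspicious examples. Feng et al. (2024, Theorems 4.2 and E.3) support this practice with a phase transition, and propose its location $p_\star$ as a measure of verifier quality.

The number $p_\star$ records how many mistakes survive, but not where they lie. Generators and verifiers are trained models, so their mistakes follow patterns that the downstream model may learn. When is counting mistakes enough?

Our contributions are the following.

- **Worst-case error and transition width.** For two classes, we determine both up to constants, for every mean, covariance, sample size and penalty (Theorem 4.1). This yields a necessary and sufficient condition for the transition (Corollary 4.2).
- **Arbitrary selection, classes and priors.** Our upper bounds hold even if the generator and verifier inspect the whole sample. With several classes, we give conditions under which each class receives its most frequent surviving label (Theorem 4.3).
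- **An obstruction beyond two classes.** We characterize when the breakdown point remains $p_\star$ for three or more classes (Theorem 4.4). In the scaling of Feng et al., it does so only for orthogonal means.

## 2 Related Work

**Verified Synthesized Data.** The closest extension of Feng et al. is by El Firdoussi et al. (2024). They compute the limiting accuracy for the squared loss on an isotropic mixture, with dimension proportional to sample size. Their label errors and pruning are independent of the features. Dohmatob et al. (2025) obtain exact limits for the squared loss with centered Gaussian inputs, a linear generator and a pruner based on a linear score. Yi et al. (2025) and Sheen and Zhou (2026) study verification in linear regression. Each of these works fixes a mechanism for the mistakes. We retain the logistic loss and take the worst case over all mechanisms.

**Label Noise in Mixtures.** Chatterji and Long (2021) allow adversarial noise at a small constant rate for the maximum-margin classifier, in dimension $d\gtrsim N^2\log N$. Hashimoto et al. (2025) and Tsigler et al. (2025) treat anisotropic mixtures with independent flips, under effective-rank conditions. Das and Sanghavi (2023) analyze logistic regression with an idealized Gram matrix, and Jeong and Chung (2025) study a multiclass version with a linearized softmax. It is well known that the Bayes rule survives noise while the true label remains the most likely one (see Oyen et al., 2022). Our question is when a penalized linear model inherits this property.

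**Techniques.** We borrow two ideas. Splitting a spectrum into a head and a tail that acts as a ridge penalty comes from Bartlett et al. (2020). Describing fitted scores through a proximal map is standard in high-dimensional regression (El Karoui et al., 2013; Sur and Candès, 2019).

## 3 Warmup

Take a linear generator with error rate $p\in(0,1/2)$ and no pruning, so that $p<p_\star=1/2$. The synthesized data are linearly separable. With a small enough penalty, logistic regression fits every synthesized label. If $N\gg d$, the VC bound then forces it to agree with the generator on almost all inputs. Its error tends to $p$, however well separated the classes are.

So the transition needs enough regularization to stop the model from copying the generator. We will find how much is needed, and show that with three or more classes there can also be too much.

## 4 Theoretical Insights

### 4.1 Setting

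**Data Distribution.** The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim N(y\mu,\Sigma)$ in $\mathbb R^d$, with $\mu\ne0$ and $\Sigma\succ0$. The clean sample $(x_i,y_i)_{i\le N}$ is i.i.d.

**Downstream Model.** A generator supplies labels $y_i'$, and a verifier supplies bits $q_i\in\{0,1\}$. For $\lambda>0$, the vector $\hat w$ minimizes
$$\frac1N\sum_{i=1}^Nq_i\log\big(1+e^{-y_i'x_i^\top w}\big)+\frac\lambda2\|w\|^2 .$$

**Test Error.** With $\Phi$ the standard normal distribution function, the error on a fresh clean example is
$$\mathrm{err}=\Phi\big(-\mu^\top\hat w/\|\Sigma^{1/2}\hat w\|\big),$$
and $\mathrm{err}=1/2$ if $\hat w=0$. Feng et al. measure agreement with the Bayes rule, which differs from $1-\mathrm{err}$ by at most the Bayes error.

### 4.2 Pruning Strategy

A *pair* is any rule, possibly random, that produces $(y_i',q_i)_{i\le N}$ from the whole clean sample. It is a *$(p,\phi,\psi)$-pair* if the tuples $(x_i,y_i,y_i',q_i)$ are i.i.d. and, within each class,
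$$\mathbb P(y'\ne y)=p,\qquad \mathbb P(q=1\mid y'=y)=\phi,\qquad \mathbb P(q=1\mid y'\neq y)=\psi .$$
These are the symmetric strategies of Feng et al. They may depend on $x$ arbitrarily.

Let $s_i=q_iy_iy_i'\in\{-1,0,1\}$. Let $\hat\alpha$ and $\hat\beta$ be the fractions of indices with $s_i=1$ and $s_i=-1$, and put $\hat\Delta=\hat\alpha-\hat\beta$. For a $(p,\phi,\psi)$-pair, their means are
$$\alpha=(1-p)\phi,\qquad\beta=p\psi,\qquad\Delta=\alpha-\beta=(\phi+\psi)(p_\star-p).$$

### 4.3 Performance with Two Classes: The Finite-Sample Regime

For $S\succeq0$, write $\nu(S)=\|S\|_{op}+\|S\|_F/\sqrt N$. Let $\gamma=\|\mu\|^2$, let $\Pi$ be the orthogonal projector onto $\mu^\perp$, and let $\Sigma_\perp=\Pi\Sigma\Pi$. Define
$$\rho=\frac{\sqrt{\mu^\top\Sigma\mu}}{\gamma},\qquad \nu=\nu(\Sigma_\perp),\qquad \kappa=\lambda+\frac{\operatorname{tr}\Sigma_\perp}{N},\qquad \eta=\frac\nu\gamma+\frac\nu\kappa. \tag{1}$$
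Here $\rho$ measures the noise along the signal, $\nu$ measures the remaining noise, and $\kappa$ is the effective penalty.

**Theorem 4.1.** *Let $d,N,\mu,\Sigma,\lambda$ be arbitrary.*

*(a) With probability at least $1-6e^{-N}$, simultaneously for all pairs with $\hat\Delta\ge128(\rho+\eta)$,*
$$\mathrm{err}\le\Phi\Big(-\frac1{\rho+144\,\eta/\hat\Delta}\Big).$$

*For each $\delta>0$ there are $c,C>0$, depending only on $\delta$, such that the following hold for all $(p,\phi,\psi)$ with $\alpha\ge\beta\ge\delta$.*

*(b) If $\Delta\ge\rho+\eta$, some $(p,\phi,\psi)$-pair satisfies, with probability at least $1-Ce^{-cN\Delta^2}$,*
$$\mathrm{err}\ge\Phi\Big(-\frac C{\rho+\eta/\Delta}\Big).$$

*(c) If $\Delta\le c(\rho+\eta+N^{-1/2})$ and $N\ge C$, some $(p,\phi,\psi)$-pair has $\mathrm{err}\ge c$ with probability at least $1/10$.*

*The same statements hold for $1-\mathrm{err}$ after exchanging $\alpha$ with $\beta$ and $\hat\alpha$ with $\hat\beta$.*

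For a $(p,\phi,\psi)$-pair, Hoeffding's inequality gives $|\hat\Delta-\Delta|\le t/\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Parts (a) and (b) therefore match up to a constant inside $\Phi$. Parts (a) and (c) show that the transition has width of order $\rho+\eta+N^{-1/2}$.

**Corollary 4.2.** *Fix $\phi,\psi\in(0,1]$ and $p\in(0,p_\star)$. Let $N\to\infty$, with $d,\mu,\Sigma,\lambda$ depending arbitrarily on $N$. Then $\mathrm{err}\to0$ in probability for every sequence of $(p,\phi,\psi)$-pairs if and only if $\rho+\eta\to0$. For $p\in(p_\star,1)$, the same holds with $\mathrm{err}\to1$.*

The Bayes error is at most $\Phi(-1/\rho)$. Hence $\rho+\eta\to0$ also gives the 100% and 0% conclusions for agreement with the Bayes rule.

The proofs are in Appendix B. The main difficulty is the lower bound, since nothing is assumed about the spectrum. We show that an accurate model must give nearly one weight to all correct examples and another to all wrong ones. If the mistakes are placed along the noisiest direction orthogonal to $\mu$, these weights pull the model toward that direction.

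### 4.4 Performance with More Classes

Now let $y\in\{1,\dots,K\}$ have fixed priors $\pi_k>0$, and let $x\mid y=k\sim N(\mu_k,\Sigma)$. Write the Gram matrix of the means as $\gamma\Gamma$, where $\Gamma\succ0$ is fixed and $\gamma>0$ is the signal strength. The matrix $\hat W\in\mathbb R^{d\times K}$ minimizes
$$\frac1N\sum_iq_i\,\ell_{y_i'}(W^\top x_i)+\frac\lambda2\|W\|_F^2,\qquad \ell_l(v)=\log\sum_je^{v_j}-v_l .$$
The model predicts the label with the largest score, and ties count as errors.

In this setting, $\nu,\kappa,\eta$ are defined by (1) **with $\Sigma$ in place of $\Sigma_\perp$**. Put $\zeta=0$ if $\Gamma$ is diagonal and $\zeta=\sqrt{\kappa/\gamma}$ otherwise. Let $\hat P_{kl}$ be the fraction of indices with $y_i=k$, $y_i'=l$ and $q_i=1$.

**Theorem 4.3.** *For $K\ge2$, there are $c,C>0$ depending only on $K$ and $\Gamma$ such that the following holds with probability at least $1-Ce^{-N}$, simultaneously for all pairs and all $k,l$. If*
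$$\hat\Delta_{kl}:=\hat P_{kl}-\max_{j\ne l}\hat P_{kj}\ge C(\sqrt\eta+\zeta),$$
*then a fresh example of class $k$ receives label $l$ with probability at least $1-K\Phi(-c\hat\Delta_{kl}/\sqrt\eta)$.*

Both $\eta$ and $\zeta$ reflect real obstructions.

**Theorem 4.4.** *Fix $K\ge3$ and $\phi,\psi\in(0,1]$. Let $N\to\infty$, with $d,\gamma,\Sigma,\lambda$ and the means depending on $N$. Assume that the $(K+1)$-th largest eigenvalue of $\Sigma$ is at least a fixed positive multiple of $\|\Sigma\|_{op}$. The following are equivalent.*

*(i) For every $p<p_\star$ and every sequence of $(p,\phi,\psi)$-pairs, $\mathrm{err}\to0$ in probability.*

*(ii) $\eta\to0$, and either the means are orthogonal or $\kappa/\gamma\to0$.*

*Under (ii), for every $p>p_\star$ some sequence of $(p,\phi,\psi)$-pairs has $\mathrm{err}\to1$ in probability.*

The eigenvalue assumption covers isotropic and power-law spectra. It is used only to deduce $\eta\to0$ from (i). The proofs are in Appendix C.

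### 4.5 Some Consequences

**The Original Scaling.** Fix $\lambda$ and $\gamma<1$, and take $\Sigma=(1-\gamma)I/d$ with $d,N\to\infty$. With two classes, $\rho\asymp d^{-1/2}$ and $\eta\asymp d^{-1}+(dN)^{-1/2}$. The transition has width $\Theta(d^{-1/2}+N^{-1/2})$. For fixed $\psi>0$ and $p\in(0,p_\star)$, the worst-case error is $e^{-\Theta(d)}$. With $K\geq3$ classes, $\kappa/\gamma$ does not vanish, so breakdown occurs strictly before $p_\star$ unless the means are orthogonal.

**More Data Can Hurt.** Take two classes with $\gamma=1$, $\Sigma=I/d$ and $\lambda\le1/d$. The transition holds for all pairs exactly when $N/d\to0$.

**Choosing the Penalty.** Take $\Sigma=I$ and $d>K$. For two classes or orthogonal means, a suitable $\lambda$ exists exactly when $\gamma\to\infty$ and $N\gg d/\gamma^2$. For $K\ge3$ non-orthogonal means we need $\nu\ll\kappa\ll\gamma$. This is achievable exactly when $\gamma\to\infty$ and $N\gg d/\gamma$.

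**Scattered Mistakes.** Under (ii), suppose the surviving mistakes are spread evenly over the wrong labels. Theorem 4.3 then gives vanishing error for all $p<1/\big(1+\psi/((K-1)\phi)\big)$.

**Non-Gaussian Data.** Appendix D removes independent selection for the whole class of distributions in Condition E.1 of Feng et al.

## 5 Discussion and Limitations

The proxy $p_\star$ is reliable when the feature noise is small compared with both the signal and the effective penalty. With several correlated classes, the penalty must also be small compared with the signal. Otherwise, mistakes in one class change the prediction in another.

Our lower bounds concern the worst pair with given rates, and a particular pair may do better. They exclude the oracle verifier $\psi=0$. The two-class bounds match only up to constants, so they do not replace exact limits for specific noise models. For several classes, we assume that $K$ is fixed and the means are linearly independent, and we do not claim that the rate in Theorem 4.3 is optimal.

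## A Concentration

Throughout, $G$ is an $N\times d$ matrix of independent standard Gaussians, with rows $g_i$. On $\mathbb R^N$ we use $\langle a,b\rangle=a^\top b/N$ and $|a|^2=\langle a,a\rangle$. On $\mathbb R^d$, $\|\cdot\|$ is the Euclidean norm.

**Lemma A.1.** *Fix $S\succeq0$ and a subspace $\mathcal S\subseteq\mathbb R^d$. Each of the following has probability at least $1-2e^{-N}$.*

1. *$\|GSG^\top/N-(\operatorname{tr}S/N)I\|_{op}\le16\nu(S)$.*
2. *$\|SG^\top\theta/N\|\le4\nu(S)|\theta|$ for all $\theta\in\mathbb R^N$.*
3. *$|G\omega|\le6\max(1,\dim\mathcal S/N)^{1/2}\|\omega\|$ for all $\omega\in\mathcal S$.*

*Proof.* For standard Gaussian $g$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\big(|g^\top Sg-\operatorname{tr}S|>2\|S\|_F\sqrt t+2\|S\|_{op}t\big)\le2e^{-t}.$$
Apply this with $t=4N$ to $g=G^\top a$, for each $a$ in a $1/4$-net of the Euclidean unit sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. This proves 1.

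For 2, apply 1 to $S^2$ and use $\|S^2\|_F\le\|S\|_{op}\|S\|_F$. For 3, apply 1 to the projector onto $\mathcal S$. ∎

The next lemma controls the training scores by the test noise, for an arbitrary spectrum.

**Lemma A.2.** *Fix $A\succeq0$ and a subspace $\mathcal S$ of dimension $J$. There is a deterministic $\tau_*\in[0,\operatorname{tr}A/N]$ such that, with probability at least $1-8e^{-N}$, all $\theta\in\mathbb R^N$ and $\omega\in\mathcal S+AG^\top\theta/N$ satisfy*

1. *$|G\omega-\tau_*\theta|\le C\|\omega\|$,*
2. *$\nu(A)|\theta|\le C(\|\omega\|+\|A\|_{op}|\theta|)$,*
3. *$\theta^\top GAG^\top\theta/N^2\ge\tau_*|\theta|^2-32\|\omega\||\theta|$.*

*Here $C$ depends only on $J$.*

*Proof.* Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $A$, padded with zeros, and let $n=1600N+J$. Obtain $T$ from $A$ by setting its $n$ largest eigenvalues to zero, and put $\tau_*=\operatorname{tr}T/N$. We first show that
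$$\nu(T)|\theta|\le2\|\omega\|. \tag{2}$$

Let $Q$ project onto $\mathcal S^\perp$. Since $A^2-AQA$ has rank at most $J$, the $j$-th eigenvalue of $AQA$ is at least $a_{j+J}^2$. Obtain $S\preceq AQA$ by capping the eigenvalues of $AQA$ at $a_{n+1}^2$. Then
$$\|S\|_{op}\le a_{n+1}^2,\qquad \operatorname{tr}S\ge\max\big(1600Na_{n+1}^2,\ \|T\|_F^2\big).$$
Using $\|S\|_F^2\le\|S\|_{op}\operatorname{tr}S$, we get $16\nu(S)\le0.41\operatorname{tr}S/N$. Lemma A.1(1) then gives
$$\|\omega\|^2\ge\|QAG^\top\theta/N\|^2\ge|\theta|^2\operatorname{tr}S/(2N).$$
Since $\nu(T)\le(1+1/40)\sqrt{\operatorname{tr}S/N}$, this proves (2).

Part 2 follows from (2) and $\nu(A)\le Ca_1+\nu(T)$. Part 3 follows from $A\succeq T$, Lemma A.1(1) for $T$, and (2).

For part 1, the vector $\omega'=\omega-TG^\top\theta/N$ lies in a fixed subspace of dimension at most $n+J$. By Lemma A.1(2) and (2), $\|\omega'\|\le9\|\omega\|$. Hence $|G\omega'|\le C\|\omega\|$ by Lemma A.1(3). Finally, $|GTG^\top\theta/N-\tau_*\theta|\le16\nu(T)|\theta|\le32\|\omega\|$. ∎

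## B Proof of Theorem 4.1 and Corollary 4.2

Replacing $s$ by $-s$ replaces $\hat w$ by $-\hat w$. It therefore suffices to prove the statements about $\mathrm{err}$.

### B.1 Preliminary Computations

Write $z_i=y_ix_i=\mu+\Sigma^{1/2}g_i$ and $\sigma(t)=1/(1+e^{-t})$. Stationarity gives
$$\hat w=\frac1N\sum_i\theta_iz_i,\qquad \lambda\theta_i=s_i\sigma(-s_iv_i),\qquad v_i=z_i^\top\hat w .$$
Put $r=\Sigma^{1/2}\mu/\gamma$, $A=\Sigma^{1/2}\Pi\Sigma^{1/2}$ and $u=\mathbf 1+Gr$. Then $\|r\|=\rho$, and $A$ has the same eigenvalues as $\Sigma_\perp$.

Let $m=\mu^\top\hat w$ and $\omega=\Sigma^{1/2}\hat w$. Splitting $\hat w$ along $\mu$ and $\mu^\perp$ yields
$$\frac m\gamma=\langle u,\theta\rangle,\qquad \omega=mr+\frac{AG^\top\theta}N,\qquad v=m\mathbf 1+G\omega=mu+\frac{GAG^\top\theta}N. \tag{3}$$
Set $\chi=m/\|\omega\|$, with $\chi=0$ if $\hat w=0$. Thus $\mathrm{err}=\Phi(-\chi)$.

For any $\tau\ge0$, define $h(t)\in(0,1/\lambda)$ as the unique solution of $\lambda h=\sigma(-t-\tau h)$, and put $h_0=h(0)$. Then
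$$\theta_i=s_i\,h\big(s_i(v_i-\tau\theta_i)\big). \tag{4}$$

**Lemma B.1.** *Let $\kappa_\tau=\lambda+\tau$. For $m>0$, put $h_+=h(m)$ and $h_-=h(-m)$.*

1. *$h$ is decreasing and $1/\kappa_\tau$-Lipschitz, and $h_0\ge1/(4\kappa_\tau)$.*
2. *$2m\le(h_--h_+)(\tau+2/h_+)$.*
3. *$|h(\pm m+\xi)-h(\pm m)|\le8h_-|\xi|/m$ for all real $\xi$.*

*Proof.* The inverse function is $t=\log\frac{1-\lambda h}{\lambda h}-\tau h$, so
$$-\frac{dt}{dh}=\tau+\frac1h+\frac{\lambda}{1-\lambda h}\ge\kappa_\tau. \tag{5}$$
If $\tau h_0\le1$, then $\lambda h_0\ge\sigma(-1)>1/4$. Otherwise $h_0>1/\tau$. This proves 1.

For $h\in[h_+,h_-]$ we have $1-\lambda h\ge\sigma(-m+\tau h_-)\ge\lambda h_+$. Integrating (5) over this interval proves 2.

If $m\le8\kappa_\tau h_-$, then 3 follows from 1. Otherwise $\lambda h_-=\sigma(m-\tau h_-)>1/2$. Then $h<1/\lambda<2h_-$ and $\tau h\le m/4$ everywhere. The first of these bounds settles the case $|\xi|\ge m/2$. For $|t|\ge m/2$, (5) gives
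$$|h'(t)|\le h(1-\lambda h)\le e^{-|t+\tau h|}/\lambda\le2h_-e^{-m/4}\le8h_-/m .$$
This settles the case $|\xi|<m/2$. ∎

### B.2 The Upper Bound

Take $\tau=\operatorname{tr}A/N$, so that $\kappa_\tau=\kappa$, and let $E=GAG^\top/N-\tau I$. By Lemma A.1, with probability at least $1-6e^{-N}$,
$$\|E\|_{op}\le16\nu,\qquad|Gr|\le6\rho,\qquad\|AG^\top\theta/N\|\le4\nu|\theta|\ \text{ for all }\theta. \tag{6}$$
This event does not involve $s$.

Suppose that $\rho\le1/6$ and $\eta\le1/32$, so in particular $|u|\le2$. By (3), (4) and Lemma B.1(1), there is a diagonal matrix $D$ with entries in $[0,1/\kappa]$ such that
$$\theta=h_0s-D(mu+E\theta).$$
Since $\|DE\|_{op}\le16\eta\le1/2$, the matrix $R=(I+DE)^{-1}$ satisfies $\|R\|_{op}\le2$ and $\|R-I\|_{op}\le32\eta$. Moreover,
$$RD=D^{1/2}(I+D^{1/2}ED^{1/2})^{-1}D^{1/2}$$
lies between $0$ and $(2/\kappa)I$.

Substituting $\theta=h_0Rs-mRDu$ into the first identity of (3) gives
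$$m\Big(\frac1\gamma+\langle u,RDu\rangle\Big)=h_0\langle u,Rs\rangle, \tag{7}$$
where
$$0\le\langle u,RDu\rangle\le8/\kappa,\qquad |\langle u,Rs\rangle-\langle u,s\rangle|\le64\eta. \tag{8}$$

Now let $\hat\Delta\ge128(\rho+\eta)$. Since $\hat\Delta\le1$, the conditions on $\rho$ and $\eta$ hold. We have $\langle u,Rs\rangle\ge\hat\Delta-6\rho-64\eta\ge\hat\Delta/2$. By (7), $m>0$ and $h_0\le16m(\gamma^{-1}+\kappa^{-1})/\hat\Delta$. Therefore
$$|\theta|\le2h_0+4m/\kappa\le36m(\gamma^{-1}+\kappa^{-1})/\hat\Delta .$$
By (3) and (6), $\|\omega\|\le m\rho+4\nu|\theta|\le m(\rho+144\eta/\hat\Delta)$. This proves (a).

### B.3 A Worst-Case Pair

For the rest of Appendix B, constants depend only on $\delta$.

For a unit vector $f$, define the *threshold pair in direction $f$* as follows. The generator errs exactly when $f^\top g_i<\Phi^{-1}(p)$. The verifier discards exactly when $f^\top g_i\in[\Phi^{-1}(\beta),\Phi^{-1}(1-\alpha)]$. This is a $(p,\phi,\psi)$-pair, because $\beta\le p\le1-\alpha$ and $g_i$ is independent of $y_i$. Exchanging $\alpha$ with $\beta$ and $f$ with $-f$ changes $s$ into $-s$.

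Let $\mathcal I=\Phi'\circ\Phi^{-1}$. This function is concave, so $\mathcal I(t)\ge0.79\min(t,1-t)$. We have $\mathbb E[f^\top g;s=1]=\mathcal I(\alpha)$ and $\mathbb E[f^\top g;s=-1]=-\mathcal I(\beta)$, with $\alpha,\beta\in[\delta,1-\delta]$. Sub-Gaussian concentration gives, with probability at least $1-Ce^{-cN}$,
$$\hat\beta\ge\delta/2,\qquad\langle\mathbf 1_{s=1},Gf\rangle\ge0,\qquad\langle\mathbf 1_{s=-1},Gf\rangle\le-\delta/2. \tag{9}$$

**Proposition B.2.** *Let $f$ be a top unit eigenvector of $A$ with $f^\top r\ge0$. With probability at least $1-Ce^{-cN}$, the threshold pair in direction $f$ satisfies*
$$\chi\le C\max\Big\{1,\ \min\Big(\frac1\rho,\frac{\hat\Delta_++\rho}{\eta}\Big)\Big\},\qquad \hat\Delta_+=\max(\hat\Delta,0).$$

*Proof.* Work on the event where (6), (9), $|Gf|\le6$ and Lemma A.2 with $\mathcal S=\mathbb Rr$ all hold. We may assume $\chi\ge\chi_0$ for a large $\chi_0$ depending on $\delta$. No constant $C$ in the three steps depends on $\chi_0$. Define $h$ using $\tau_*$, and put $\kappa_*=\lambda+\tau_*\le\kappa$.

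*Step 1: the weights of kept examples are nearly two-valued.* Let $\bar\theta_i=s_ih(s_im)$. Lemma A.2(1) gives $|v-\tau_*\theta-m\mathbf 1|\le Cm/\chi$. By (4) and Lemma B.1(1,3),
$$|\theta-\bar\theta|\le\frac C\chi\min\Big(h_-,\frac m{\kappa_*}\Big). \tag{10}$$
In particular, $|\theta|\le2h_-$.

*Step 2: the test noise is large.* By (9), $\langle\bar\theta,Gf\rangle\ge\delta h_-/2$. By (10), $\langle\theta,Gf\rangle\ge\delta h_-/4$, and hence $|\theta|\ge\delta h_-/24$. From (3),
$$\|\omega\|\ge f^\top\omega=mf^\top r+\|A\|_{op}\langle\theta,Gf\rangle\ge\delta\|A\|_{op}|\theta|/8 .$$
Lemma A.2(2) now gives $\nu|\theta|\le C\|\omega\|$. Also $m\rho\le\|\omega\|+4\nu|\theta|$ by (3) and (6). Thus
$$\nu h_-\le C\|\omega\|,\qquad\chi\rho\le C. \tag{11}$$

*Step 3: the signal is small.* By (3) and (6),
$$0<\frac m\gamma\le\hat\alpha h_+-\hat\beta h_-+|\theta-\bar\theta|+12\rho h_- . \tag{12}$$
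By (10) and (11), the last two terms sum to at most $Ch_-/\chi\le\delta h_-/4$. It follows that $h_+\ge\delta h_-/4\ge\delta/(16\kappa_*)$. Lemma B.1(2) then gives $h_--h_+\ge2\delta m/(33\kappa_*)$, so
$$\hat\alpha h_+-\hat\beta h_-=\hat\Delta h_+-\hat\beta(h_--h_+)\le\hat\Delta_+h_--\frac{\delta^2m}{33\kappa_*}.$$
By (10), $|\theta-\bar\theta|\le\delta^2m/(66\kappa_*)$. Hence (12) yields
$$m\Big(\frac1\gamma+\frac{\delta^2}{66\kappa}\Big)\le(\hat\Delta_++12\rho)h_- .$$
Multiplying by $\nu$ and using (11) gives $\chi\eta\le C(\hat\Delta_++\rho)$. Together with $\chi\rho\le C$, this proves the claim. ∎

### B.4 Proof of (b), (c) and the Corollary

**Part (b).** By Hoeffding's inequality, $\hat\Delta\le2\Delta$ with probability at least $1-e^{-N\Delta^2/2}$. Then $\hat\Delta_++\rho\le3\Delta$. Since $\rho+\eta/\Delta\le2$, Proposition B.2 gives $\chi\le C/(\rho+\eta/\Delta)$.

**Part (c).** Put $\varepsilon=\rho+N^{-1/2}$ and take $c\le\delta/8$.

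Suppose first that $\rho\ge1/6$ or $\eta\ge\delta\varepsilon/256$. By Chebyshev's inequality, $\hat\Delta\le\Delta+2/\sqrt N$ with probability at least $3/4$. Then $\hat\Delta_++\rho\le4(\varepsilon+\eta)$, and Proposition B.2 gives $\chi\le C$.

Otherwise, (7) and (8) apply. Use the threshold pair in direction $f=-r/\rho$. By (9),
$$\langle u,s\rangle=\hat\Delta-\rho\langle s,Gf\rangle\le\hat\Delta-\rho\delta/2 .$$
Since $\operatorname{Var}(s_i)=\alpha+\beta-\Delta^2\ge2\delta$, the Berry–Esseen theorem gives $\hat\Delta\le\Delta-\sqrt{2\delta/N}$ with probability at least $0.15$ once $N\ge C$. On these events,
$$\langle u,Rs\rangle\le\Delta-\delta\varepsilon/2+64\eta<0,$$
because $\Delta\le2c\varepsilon\le\delta\varepsilon/4$ and $64\eta<\delta\varepsilon/4$. By (7), $m<0$, so $\mathrm{err}>1/2$.

In both cases, the events used have joint probability at least $1/10$ for $N\ge C$. Decreasing $c$ if necessary proves (c).

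**Corollary 4.2.** If $\rho+\eta\to0$, apply (a) and $\hat\Delta\to\Delta>0$. Otherwise $\rho+\eta$ is bounded below along a subsequence. There $\min(1/\rho,(1+\rho)/\eta)$ is bounded, so Proposition B.2 keeps the error away from zero. ∎

## C Proof of Theorems 4.3 and 4.4

### C.1 Preliminary Computations

Unmarked matrix norms are Frobenius norms. For a matrix with $N$ rows, put $|\cdot|=\|\cdot\|/\sqrt N$. For $v\in\mathbb R^K$, $\sigma(v)$ now denotes the softmax vector.

Write $x_i=\mu_{y_i}+\Sigma^{1/2}g_i$. Stationarity gives
$$\hat W=\frac1N\sum_ix_i\theta_i^\top,\qquad\lambda\theta_i=q_i\big(e_{y_i'}-\sigma(v_i)\big),\qquad v_i=\hat W^\top x_i .$$
In particular, the columns of $\hat W$ sum to zero. Let $\Theta,V,Y$ have rows $\theta_i,v_i,e_{y_i}$.

Let $U=[\mu_1,\dots,\mu_K]$, and let $\Pi$ project onto the orthogonal complement of its range. Put
$$A=\Sigma^{1/2}\Pi\Sigma^{1/2},\quad \mathcal S=\operatorname{range}(\Sigma^{1/2}U),\quad M=U^\top\hat W,\quad \Omega=\Sigma^{1/2}\hat W,\quad W_\parallel=(I-\Pi)\hat W .$$
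The row $M_k$ is the score vector at $\mu_k$, and $\|W_\parallel\|\asymp\|M\|/\sqrt\gamma$. As in (3),
$$\Omega=\Sigma^{1/2}W_\parallel+\frac{AG^\top\Theta}N,\qquad V=YM+G\Omega,\qquad\|\Pi\hat W\|^2=\frac{\operatorname{tr}(\Theta^\top GAG^\top\Theta)}{N^2}. \tag{13}$$

We work on the events of Lemma A.1 for $A$ and $\mathcal S$. Since $M=\gamma\Gamma Y^\top\Theta/N+(G\Sigma^{1/2}U)^\top\Theta/N$,
$$\|(\gamma\Gamma)^{-1}M-Y^\top\Theta/N\|\le C\sqrt{\nu/\gamma}\,|\Theta|. \tag{14}$$

For $\tau\ge0$ and $t\in\mathbb R^K$, let $H_l(t)$ be the solution $H$ of $\lambda H=-\nabla\ell_l(t+\tau H)$. It exists and is unique: for $\tau>0$, the point $t+\tau H$ is the proximal point of $(\tau/\lambda)\ell_l$ at $t$. Thus
$$\theta_i=q_iH_{y_i'}(v_i-\tau\theta_i). \tag{15}$$
The scalars $h_0$ and $\kappa_\tau$ are those of Appendix B.1, with the same $\tau$. For $k\ne l$, put $D_{kl}(t)=H_k(t)_k-H_k(t)_l$.

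**Lemma C.1.**

1. *$-H_l$ is the gradient of a convex function and is $1/\kappa_\tau$-Lipschitz. Also $\|H_l(0)\|\le Kh_0$.*
2. *If $t_k\le t_l$, then $2H_k(t)_k\ge D_{kl}(t)\ge h_0$.*
3. *Let $F=\sum_jP_jH_j$, where $P_j\ge0$ and $\sum_jP_j\le1$. Obtain $\bar t$ from $t$ by replacing $t_k$ and $t_l$ with their average. Then, for some $\varsigma\in[0,1/\kappa_\tau]$,*
$$F(t)_k-F(t)_l=(P_k-P_l)D_{kl}(\bar t)-\varsigma(t_k-t_l).$$
4. *$\|\hat W\|^2\le C\kappa_\tau h_0(|\Theta|+h_0)$. If $\tau\le\lambda$, then $|\Theta|\le Ch_0$.*

*Proof.* (1) The Jacobian of $-H_l$ is $(\lambda I+\tau B)^{-1}B$, where $B$ is a Hessian of $\ell_l$ and $0\preceq B\preceq I$. It is symmetric, with eigenvalues in $[0,1/\kappa_\tau]$. By symmetry, $H_l(0)$ has $l$-th coordinate $(K-1)a$ and all other coordinates $-a$. Here $\lambda a=1/(e^{K\tau a}+K-1)\le\sigma(-\tau a)$, so $0<a\le h_0$.

(2) Write $D=D_{kl}(t)$, and let $\sigma_j$ be the coordinates of $\sigma(t+\tau H_k(t))$. Then $\lambda D=1-\sigma_k+\sigma_l\le2(1-\sigma_k)$, which is the first inequality. Also $\sigma_k/\sigma_l\le e^{\tau D}$. Hence $\lambda D\ge1-\sigma_k\ge1/(1+e^{\tau D})$, which gives $D\ge h_0$.

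(3) At $t=\bar t$, the identity follows from symmetry under exchanging $k$ and $l$. For general $t$, integrate the Jacobian along $t-\bar t=\frac12(t_k-t_l)(e_k-e_l)$.

(4) We have $\|\hat W\|^2=\frac1N\sum_i\theta_i^\top v_i$. For a kept example with label $l$,
$$\theta_i^\top v_i=\sum_{j\ne l}|\theta_{ij}|\log\frac{\sigma(v_i)_l}{\lambda|\theta_{ij}|}\le\sum_{j\ne l}\Big(|\theta_{ij}|\log\frac1{\lambda h_0}+h_0\Big),$$
since $a\log(h_0/a)\le h_0$ for $a>0$. Now use $\log\frac1{\lambda h_0}\le1+\tau h_0$ and $1\le4\kappa_\tau h_0$. If $\tau\le\lambda$, then $|\Theta|\le\sqrt2/\lambda\le Ch_0$. ∎

### C.2 Proof of Theorem 4.3

The hypothesis forces $\eta$ to be below a small constant, so assume this. Take $\tau=\operatorname{tr}\Sigma/N$. Since $0\preceq A\preceq\Sigma$ and $\Sigma-A$ has rank at most $K$, we have $\|GAG^\top/N-\tau I\|_{op}\le C\nu$.

If $\tau>\lambda$, then (13) gives $\|\hat W\|^2\ge(\tau-C\nu)|\Theta|^2\ge\kappa|\Theta|^2/4$. Whether or not $\tau>\lambda$, Lemma C.1(4) therefore yields
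$$|\Theta|\le Ch_0,\qquad\|\hat W\|\le C\sqrt\kappa\,h_0 .$$
By (14), $\|M\|\le C\gamma h_0$. With $L=\min(\gamma,\kappa)$, we obtain $\|W_\parallel\|\le C\sqrt L\,h_0$. Since $\nu\le\eta L$, (13) and Lemma A.1 give
$$\|\Omega\|+|V-YM-\tau\Theta|\le C\big(\sqrt\nu\,\|W_\parallel\|+\nu|\Theta|\big)\le C\sqrt\eta\,Lh_0. \tag{16}$$

For a $K\times K$ matrix $P$, let $F^P(M)$ have rows $\sum_lP_{kl}H_l(M_k)$. By (14), (15), (16) and the Lipschitz bound,
$$\|(\gamma\Gamma)^{-1}M-F^{\hat P}(M)\|\le C\sqrt\eta\,h_0. \tag{17}$$
This estimate holds for every pair as soon as $\eta$ is small.

It follows that
$$\frac{M_k}{\gamma\Gamma_{kk}}=F^{\hat P}(M)_k+O\big((\sqrt\eta+\zeta)h_0\big).$$
For diagonal $\Gamma$, this is row $k$ of (17). For other $\Gamma$, it follows from (17) and $\|M\|/\gamma\le C\sqrt{\kappa/\gamma}\,h_0$.

Subtract coordinate $j\neq l$ from coordinate $l$, and use Lemma C.1(2,3). For some $\varsigma\in[0,1/\kappa]$,
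$$(M_{kl}-M_{kj})\Big(\frac1{\gamma\Gamma_{kk}}+\varsigma\Big)\ge\big(\hat\Delta_{kl}-C(\sqrt\eta+\zeta)\big)h_0\ge\frac{\hat\Delta_{kl}h_0}2,$$
provided the constant in the hypothesis is large enough. Hence $M_{kl}-M_{kj}\ge c\hat\Delta_{kl}Lh_0$.

On a fresh example of class $k$, the difference between scores $l$ and $j$ is Gaussian, with mean $M_{kl}-M_{kj}$ and standard deviation at most $\sqrt2\|\Omega\|$. Now (16) and a union bound over $j$ finish the proof. ∎

### C.3 Sufficiency in Theorem 4.4

Under (ii), $\sqrt\eta+\zeta\to0$. If $p<p_\star$, then $\hat\Delta_{kk}\ge\pi_k\Delta-o_{\mathbb P}(1)$ for every $k$, and Theorem 4.3 gives $\mathrm{err}\to0$. If $p>p_\star$, send all mistakes in class $k$ to label $k+1$ modulo $K$. The same theorem gives $\mathrm{err}\to1$.

In the next two subsections we assume (i). Constants may depend on any quantity that is fixed as $N\to\infty$.

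### C.4 Necessity of $\eta\to0$

**The pair.** Choose a unit vector $f'\perp\mathcal S$ in the span of the top $K+1$ eigenvectors of $\Sigma$. Then $Af'=\Sigma f'$ and $\|\Sigma f'\|\ge c\|\Sigma\|_{op}$. Put $f=\Sigma f'/\|\Sigma f'\|$.

Fix $p\in(0,p_\star)$, and take the law of $(y',q)$ given $y$ that treats all wrong labels equally. Couple it to the input as follows. Within each class, the outcome $(y',q)=(1,1)$ occurs exactly when $f^\top g$ lies in the upper tail of the required probability. Otherwise, one of the remaining outcomes is drawn independently, in the required proportions.

Call the kept examples with $y_i=k$ and $y_i'=l$ the *cell* $(k,l)$. With probability tending to one, $\hat P_{kl}\ge c$ for all cells, and the sum of $f^\top g_i/N$ over a cell is at least $c$ if $l=1$ and negative if $l\ne1$.

By (i), we can choose one realization for each large $N$ on which these facts and Lemmas A.1 and A.2 hold, $|Gf|\le6$, and $\mathrm{err}\to0$. Let $\bar m=\max_{k,l}(M_{kk}-M_{kl})$. Vanishing error forces
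$$\frac{M_{kk}-M_{kl}}{\|\Omega(e_k-e_l)\|}\to\infty\qquad(k\ne l).$$
The columns of $\Omega$ sum to zero, so $\|\Omega\|=o(\bar m)$.

**The signal is small.** Define $H_l$ and $h_0$ using $\tau_*$, and put $\kappa_*=\lambda+\tau_*\le\kappa$. We apply Lemma A.2 column by column. Its third part and (13) give $\|\hat W\|^2\ge\tau_*|\Theta|^2-32\|\Omega\||\Theta|$. Combining this with Lemma C.1(4), separately for $\tau_*\le\lambda$ and $\tau_*>\lambda$, gives
$$|\Theta|\le C(h_0+\|\Omega\|/\kappa_*).$$

The objective at $\hat W$ is at most its value at zero, hence at most $\log K$. Also $\ell_l(v)\ge\max(0,v_k-v_l)$. Summing over the cell that attains $\bar m$ and using Lemma A.2(1),
$$\bar m\le C(1+|G\Omega|)\le C(1+\tau_*|\Theta|+\|\Omega\|)\le C(\kappa_*h_0+\|\Omega\|).$$
Since $\|\Omega\|=o(\bar m)$, we conclude that
$$\bar m\le C\kappa_*h_0,\qquad\|\Omega\|=o(\kappa_*h_0),\qquad|\Theta|\le Ch_0 .$$
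By (14), we also have $\bar m\le C(\gamma+\sqrt{\gamma\nu})h_0$.

**The noise is large.** Let $\bar\Theta$ have rows $q_iH_{y_i'}(M_{y_i})$. By (15) and Lemma A.2(1), $|\Theta-\bar\Theta|\le C\|\Omega\|/\kappa_*=o(h_0)$.

The first coordinate of $H_l$ is positive for $l=1$ and negative otherwise. Every cell therefore contributes a nonnegative amount to $\langle\bar\Theta e_1,Gf\rangle$. Since $M_{21}\le M_{22}$, Lemma C.1(2) shows that cell $(2,1)$ contributes at least $ch_0$. Thus $\langle\Theta e_1,Gf\rangle\ge ch_0$ and $|\Theta|\ge ch_0$. By (13),
$$\|\Omega\|\ge f'^\top\Omega e_1=\|\Sigma f'\|\,\langle\Theta e_1,Gf\rangle\ge c\|\Sigma\|_{op}h_0 .$$
Lemma A.2(2) and $\nu\le\nu(A)+C\|\Sigma\|_{op}$ now give $\nu h_0\le C\|\Omega\|=o(\bar m)$.

The two bounds on $\bar m$ yield $\nu=o(\kappa)$ and $\nu=o(\gamma+\sqrt{\gamma\nu})$. Hence $\eta\to0$.

### C.5 Necessity of the Geometric Condition

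Suppose that $\eta\to0$, that $\Gamma$ is not diagonal, and that $\gamma\le C\kappa$ along a subsequence. We construct pairs that violate (i) without using the features. Take $\tau=\operatorname{tr}\Sigma/N$.

**A deterministic reduction.** Let $P$ be a nonnegative matrix with total mass at most one. By Lemma C.1(1), the map $M'\mapsto(\gamma\Gamma)^{-1}M'-F^P(M')$ is the gradient of a $(c/\gamma)$-strongly convex function. It has a unique zero $M(P)$, and
$$\|M'-M(P)\|\le C\gamma\,\|(\gamma\Gamma)^{-1}M'-F^P(M')\|\quad\text{for all }M'.$$
Taking $M'=0$ gives $\|M(P)\|\le C\gamma h_0$. Since $\gamma\le C\kappa$, this implies $\|H_l(M(P)_k)\|\le Ch_0$. Taking $M'=M(P')$, and then $M'=M$ with (17), gives
$$\|M(P')-M(P)\|\le C\gamma h_0\|P'-P\|,\qquad\|M-M(\hat P)\|\le C\sqrt\eta\,\gamma h_0. \tag{18}$$

**A tie at $p_\star$.** Let $\Lambda=\Gamma^{-1}$, and number the classes so that $\Lambda_{13}\ne0$. Define $b\ne0$ by $b_1=b_2=0$ and $b_i=\Lambda_{1i}$ for $i\ge3$.

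At $p=p_\star$ we have $\alpha=\beta>0$. Define $P^0$ by
$$P^0_{ii}=\pi_i\alpha\ \ (\text{all }i),\qquad P^0_{12}=\pi_1\alpha,\qquad P^0_{21}=\pi_2\alpha,\qquad P^0_{i1}=P^0_{i2}=\pi_i\alpha/2\ \ (i\ge3),$$
with all other entries zero.

Let $D_i(P)$ be the value of $D_{12}$ at row $i$ of $M(P)$, after averaging the first two coordinates of that row. By Lemma C.1(2), $D_i(P)\ge h_0$. For small $|t|$, obtain $P^t$ from $P^0$ by moving mass $tb_ih_0/(2D_i(P^0))$ from entry $(i,2)$ to entry $(i,1)$, for each $i\ge3$. This preserves the mass of mistakes in every class. By (18) and $\gamma\le C\kappa$, we have $D_i(P^t)/D_i(P^0)=1+O(t)$, uniformly in $N$.

**Breaking the tie.** Put $\xi=M(P^t)(e_1-e_2)$. Apply Lemma C.1(3) to each row of the equation defining $M(P^t)$. This gives
$$B\xi=\gamma h_0\big(tb+O(t^2)\big),\qquad B=\Lambda+\gamma\operatorname{diag}(\varsigma_1,\dots,\varsigma_K),\qquad cI\preceq B\preceq CI .$$
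For $z=B^{-1}b$, the first row of $Bz=b$ reads
$$B_{11}z_1+B_{12}z_2=-b^\top B^{-1}b\le-c .$$
Hence $|z_1|+|z_2|\ge c$. For a fixed small $t>0$, we obtain $\max(|\xi_1|,|\xi_2|)\ge ct\gamma h_0$.

The matrix $P^{-t}$ is $P^t$ with its first two columns exchanged, so it produces $-\xi$. For each $N$ in the subsequence, one of $P^t$ and $P^{-t}$ therefore has $\xi_1\le-ct\gamma h_0$ or $\xi_2\ge ct\gamma h_0$. In either case, a wrong label outscores the correct one at $\mu_1$ or $\mu_2$ by at least $ct\gamma h_0$.

**Moving below $p_\star$.** Multiply the diagonal of that matrix by $(1-p)/(1-p_\star)$ and its other entries by $p/p_\star$. Call the result $P$. It is realized by a $(p,\phi,\psi)$-pair: in class $k$ the generator outputs $l\ne k$ with probability $P_{kl}/(\pi_k\psi)$, and the verifier accepts correct and wrong labels with probabilities $\phi$ and $\psi$.

By (18), half of the gap remains in $M(P)$ for some fixed $p<p_\star$ close to $p_\star$. Since $\hat P-P\to0$ in probability and $\eta\to0$, a positive gap remains in the fitted matrix $M$ with probability tending to one. At least half of class 1 or of class 2 is then misclassified, so $\mathrm{err}\ge\min_k\pi_k/2$. This contradicts (i) and completes the proof of Theorem 4.4. ∎

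## D Dependent Selection for Non-Gaussian Data

**Proposition D.1.** *Consider two classes, with $\lambda$ fixed and $N\to\infty$. Suppose the training points and a test point satisfy Condition E.1 of Feng et al. That is, with probability $1-o(1)$ and uniformly over $i\neq j$, we have $\|x_i\|^2=1+o(1)$, while $x_i^\top x_j=a+o(1)$ within a class and $x_i^\top x_j=b+o(1)$ across classes. Here $a\in(0,1)$ and $b\in\{-a,0\}$.*

*Take any pairs for which $\frac1N\sum_{i:y_i=k}s_i\to\Delta/2$ in probability for both classes $k$. With probability tending to one, the test point is classified correctly if $\Delta>0$ and incorrectly if $\Delta<0$.*

*Proof.* Put all points in one group if $b=-a$, and group them by class if $b=0$. For $i\ne j$, the product $z_i^\top z_j$ is $a+o(1)$ within a group and $o(1)$ across groups.

Since $|\theta_i|\le1/\lambda$, every training or test point of a group $\mathcal G$ has signed score $z^\top\hat w=m_{\mathcal G}+o(1)$, where $m_{\mathcal G}=\frac aN\sum_{i\in\mathcal G}\theta_i$. By (4) with $\tau=0$, we have $\theta_i=s_i/(2\lambda)-D_iv_i$ for some $D_i\in[0,1/\lambda]$. Summing over the training points of $\mathcal G$ gives
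$$m_{\mathcal G}\Big(\frac1a+\frac1N\sum_{i\in\mathcal G}D_i\Big)=\frac1{2\lambda N}\sum_{i\in\mathcal G}s_i+o(1).$$
So $m_{\mathcal G}$ has the sign of $\Delta$ and is bounded away from zero. ∎
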